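# ON THE SCOPE OF KERNEL METHODS IN LEARNING

Claude

*Autonomous unpublished manuscript*

## Introduction

(1) This paper concerns the gap between two parts of the theory of Cucker and Smale [6]. Their error estimates hold for any compact set $\mathcal H$ of continuous functions, but apply to a minimizer which comes with no algorithm. Their algorithm, regularized least squares, solves one linear system, but requires a Mercer kernel. They close with Gauss' theorem, by which no unbiased linear estimate improves on least squares in finite dimension. Together these suggest a question.

> *How well can regularized least squares learn a given $\mathcal H$, if we may design the kernel from $\mathcal H$ but know nothing about the measure producing the examples?*

With $m$ the number of examples, we give four answers.

(a) Suppose $\mathcal H$ can be learned with error $O(m^{-\theta})$, $\frac12<\theta<1$, by algorithms which are linear in the outputs, are told the distribution of the inputs, and are promised that the regression function lies in $\mathcal H$. Then regularized least squares attains $O(m^{-\theta})$ with neither the information nor the promise (Theorem A). No structure is assumed on $\mathcal H$.

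(b) At $\theta=\frac12$ this fails. The best kernel may converge arbitrarily slowly (Theorem B).

(c) In the general setting of [6], $\mathcal H$ is a ball of a Banach space and has entropy numbers $O(k^{-\ell})$. For the worst such $\mathcal H$, the error of the best kernel has exact order $m^{-1+1/(2\ell)}$ if $\ell>1$, and $(\ln m)^{-2\ell}$ if $\ell<1$ (Theorem C). Thus the exponent jumps from $\frac12$ to $0$.

(d) Every operator between Banach spaces with entropy numbers $O(k^{-\ell})$, $\ell>1$, factors through a Hilbert space with no loss in the exponent (Theorem D).

(2) Three cases place these results.

**Case 1.** If $\mathcal H$ is the ball of a reproducing kernel Hilbert space, the kernel is given. The optimality of regularization among linear methods is then classical [14], and its rates are known [4].

**Case 2.** In the Gaussian sequence model, which corresponds to a known distribution of inputs, the best linear estimate over an orthosymmetric set is governed by its quadratic hull [9]. See [8] for Besov balls. Here the estimate is built from the distribution. Our problem is to make one kernel serve all distributions.

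**Case 3.** Monotone functions on $[0,1]$ are learned with error $O(m^{-1/2})$ by averaging between quantiles of the inputs. We will see that no kernel chosen in advance can imitate this.

(3) The letters $c,C$ denote positive constants which may change from line to line. They never depend on sample sizes, dimensions, or measures. Earlier work is discussed further where its ideas are used.

## Chapter I: Kernels and Linear Algorithms

### 1. A formal setting: three learning rates

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbf E(y\mid x)$. The *error* of $f$ is
$$\mathcal E(f)=\int(f(x)-y)^2\,d\rho=\|f-f_\rho\|_\rho^2+\mathcal E(f_\rho),$$
where $\|\ \|_\rho$ is the norm of $\mathcal L^2_{\rho_X}(X)$. The letter $\nu$ always denotes a probability measure on $X$. A *hypothesis space* is a non-empty compact set $\mathcal H\subset\mathcal C(X)$, normalized so that $\|f\|_\infty\le\frac12$ on $\mathcal H$. We write $f_{\mathcal H}$ for a minimizer of $\mathcal E$ on $\mathcal H$.

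A *Mercer kernel* is a continuous, symmetric, positive semidefinite function $K$ on $X\times X$. We denote its Hilbert space by $\mathcal H_K$, its integral operator on $\mathcal L^2_\nu(X)$ by $L_{K,\nu}$, and the function $K(x,\cdot)$ by $K_x$. Eigenvalues $\lambda_j$ are listed in decreasing order.

Let $\mathbf z=((x_i,y_i))_{i\le m}$ be drawn independently from $\rho$, and let $\gamma>0$. *Regularized least squares* returns the minimizer $f_{\gamma,\mathbf z}$ in $\mathcal H_K$ of
$$\frac1m\sum_{i=1}^m(y_i-f(x_i))^2+\gamma\|f\|_K^2 .$$
With $K[\mathbf x]=(K(x_i,x_j))$, one has ([6], Chapter III, Proposition 8)
$$f_{\gamma,\mathbf z}=\sum a_iK_{x_i},\qquad(\gamma m\,\mathrm{Id}+K[\mathbf x])a=\mathbf y. \tag{1}$$

A *linear algorithm* is any rule $f_{\mathbf z}=\sum y_i\varphi_i$ in which the functions $\varphi_i$ depend measurably on $x_1,\dots,x_m$. Define
$$\begin{aligned}
\Lambda_m(\mathcal H)&=\sup_\nu\ \inf_{\text{linear algorithms}}\ \sup_{\rho_X=\nu,\ f_\rho\in\mathcal H}\mathbf E\|f_{\mathbf z}-f_\rho\|_\rho^2,\\
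\kappa_m(\mathcal H)&=\inf_{K,\gamma}\ \sup_{f_\rho\in\mathcal H}\mathbf E\|f_{\gamma,\mathbf z}-f_\rho\|_\rho^2,\\
\kappa^*_m(\mathcal H)&=\inf_{K,\gamma}\ \sup_{\rho}\ \big(\mathbf E\,\mathcal E(f_{\gamma,\mathbf z})-\mathcal E(f_{\mathcal H})\big).
\end{aligned}$$
Note the order of the quantifiers. Clearly $\Lambda_m\le\kappa_m\le\kappa_m^*$. Our first main result goes in the opposite direction.

**Theorem A.** *There is an absolute constant $C$ such that, for every hypothesis space and every $m\geq1$,*
$$\kappa^*_m\le C\left[\frac1m\sum_{t\le m}\Lambda_t+\frac1{\sqrt m}\sum_{t>m}\frac{\Lambda_t}{\sqrt t}+\frac1m\Big(\sum_{t\ge1}\frac{\Lambda_t}{\sqrt t}\Big)^2\right].$$
*In particular, for $\frac12<\theta<1$, we have $\kappa_m^*=O(m^{-\theta})$ if and only if $\Lambda_m=O(m^{-\theta})$.*

The proof occupies the next three sections.

### 2. Singular numbers of a hypothesis space

Let $\pi$ be a finitely supported probability measure on $\mathcal H$. Denote by $s_j(\pi,\nu)^2$ the eigenvalues of $\sum_f\pi_f\,f\otimes f$ on $\mathcal L^2_\nu(X)$. Put
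$$s_j=s_j(\mathcal H)=\sup_{\pi,\nu}s_j(\pi,\nu),\qquad S=\sum_js_j,\qquad \Gamma(t)=\sum_j\ln(1+\sqrt t\,s_j).$$
Note that $s_j\le\frac12$. The following lemma is a version of a bound of Opper and Vivarelli [18].

**Lemma 1.** *For every integer $t\ge1$, $\#\{j\mid s_j^2>1/t\}\le3t\Lambda_t$.*

*Proof.* Suppose $s_n(\pi,\nu)^2>1/t$, and let $\psi_1,\psi_2,\dots$ be orthonormal eigenfunctions. Draw $f$ from $\pi$, draw $t$ inputs from $\nu$, and let $y_i=\pm1$ have mean $f(x_i)$. Its variance is at least $\frac34$. The coefficients $\xi_j=\langle f,\psi_j\rangle_\nu$ satisfy $\mathbf E\xi_i\xi_j=s_j(\pi,\nu)^2\delta_{ij}$.

Fix a linear algorithm and $j\le n$. Then $\langle f_{\mathbf z},\psi_j\rangle_\nu=\sum w_iy_i$, where $w$ depends only on $\mathbf x$. Hence
$$\mathbf E\Big[\Big(\sum w_iy_i-\xi_j\Big)^2\,\Big|\,\mathbf x\Big]\ge\frac1t\Big(1-\sum w_i\psi_j(x_i)\Big)^2+\frac34|w|^2 .$$
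We may assume $\mathbf E|w|^2<\infty$. The number $a=\mathbf E\sum w_i\psi_j(x_i)$ satisfies $a^2\le t\,\mathbf E|w|^2$. So the right-hand side has mean at least $((1-a)^2+\frac34a^2)/t\ge 1/(3t)$. Now sum over $j\le n$. $\square$

### 3. The choice of the kernel

We choose the kernel by a variational principle, in the manner of Lewis [13]. We use Danskin's theorem [7]: if $F(\varepsilon,p)$ and $\partial_\varepsilon F$ are continuous and $p$ ranges over a compact set, then the right derivative of $\max_pF$ is the maximum of $\partial_\varepsilon F$ over the maximizers.

**Proposition 1.** *Assume $S<\infty$. For every finite $\mathcal F\subset\mathcal H$ and $t>0$ there is a Mercer kernel $K$ with $\mathcal H_K=\operatorname{span}\mathcal F$ such that*

(a) *$K(x,x)\le\frac16$ for all $x$;*

(b) *$\|f\|_K^2\le2\Gamma(t)+6S^2$ for all $f\in\mathcal F$;*

(c) *$\sum_j\ln(1+t\lambda_j(L_{K,\nu}))\le2\Gamma(t)$ for all $\nu$.*

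*Proof.* We may assume $N=\dim\operatorname{span}\mathcal F\geq1$. A basis gives a representation $f(x)=\langle u_f,v_x\rangle$, where $v_x$ is continuous in $x$ and both families span $\mathbb R^N$. Any $G\in GL(N)$ gives another one, $(Gu_f,G^{-\mathrm T}v_x)$. Let $\Sigma_\nu=\int v_xv_x^{\mathrm T}d\nu$ and $w=36S^2$, and consider
$$\Psi=\max_{f\in\mathcal F}|u_f|^2+\max_\nu\ln\det(\mathrm{Id}+t\Sigma_\nu)+w\max_x|v_x|^2 .$$
The first and last terms control $\|G\|$ and $\|G^{-1}\|$, so $\Psi$ attains its minimum over $G$. Assume it does so at $G=\mathrm{Id}$. Put $K(x,x')=\langle v_x,v_{x'}\rangle$. Then $\|f\|_K=|u_f|$, and $L_{K,\nu}$ has the same non-zero eigenvalues as $\Sigma_\nu$.

For $G=e^{\varepsilon Z/2}$ with $Z$ symmetric, $\Psi$ is the maximum of
$$\operatorname{tr}(e^{\varepsilon Z}\Theta)+\ln\det(\mathrm{Id}+te^{-\varepsilon Z}\Sigma)+w\operatorname{tr}(e^{-\varepsilon Z}\Sigma')$$
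over all $\Theta=\sum_{f\in\mathcal F}\pi_fu_fu_f^{\mathrm T}$, $\Sigma=\Sigma_\nu$ and $\Sigma'=\Sigma_{\nu'}$. At $\varepsilon=0$ the maximizers form a compact convex set, on which $\Sigma$ is constant by the strict concavity of $\ln\det$. The derivative in $\varepsilon$ at a maximizer is
$$\operatorname{tr}Z\big(\Theta-t\Sigma(\mathrm{Id}+t\Sigma)^{-1}-w\Sigma'\big).$$
For every $Z$, the largest of these derivatives is non-negative. By the separation theorem, some maximizer therefore satisfies
$$\Theta=t\Sigma(\mathrm{Id}+t\Sigma)^{-1}+w\Sigma'. \tag{2}$$

The eigenvalues of $\Sigma^{1/2}\Theta\Sigma^{1/2}$ are $s_j(\pi,\nu)^2\le s_j^2$. With $\mu_j=t\lambda_j(\Sigma)$, equation (2) gives $\mu_j^2/(1+\mu_j)\le ts_j^2$, whence $1+\mu_j\le(1+\sqrt t\,s_j)^2$. Since $\Sigma$ maximizes the determinant, (c) follows for all $\nu$.

In the same way $\Theta\ge w\Sigma'$ gives $w\lambda_j(\Sigma')^2\le s_j^2$. So $\max|v_x|^2=\operatorname{tr}\Sigma'\le S/\sqrt w=\frac16$, which is (a). Taking traces in (2),
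$$\max|u_f|^2=\operatorname{tr}\Theta\le\sum\ln(1+\mu_j)+w/6,$$
which gives (b). $\square$

*Remark 1.* Without its middle term, minimizing $\Psi$ amounts to computing the classical factorization norm $\gamma_2$ (see [16]).

### 4. Estimating the error

Next comes a leave-one-out estimate, of the kind found in [11], [24].

**Proposition 2.** *Let $K$ be a Mercer kernel and $\lambda=\gamma m\ge6\max_xK(x,x)$. For every $\rho$ and every $f\in\mathcal H_K$ with $\|f\|_\infty\le\frac12$,*
$$\mathbf E\,\mathcal E(f_{\gamma,\mathbf z})\le\mathcal E(f)+\frac1{m+1}\Big(\lambda\|f\|_K^2+14\sup_{\mathbf x\in X^{m+1}}\operatorname{tr}K[\mathbf x](K[\mathbf x]+\lambda\,\mathrm{Id})^{-1}\Big).$$

*Proof.* Draw $m+1$ examples, and let $g$ minimize $\sum(y_i-g(x_i))^2+\lambda\|g\|_K^2$. Put $r_i=y_i-g(x_i)$. Let $h_i$ be the diagonal entries of $K[\mathbf x](K[\mathbf x]+\lambda\,\mathrm{Id})^{-1}$, so that $0\le h_i\le K(x_i,x_i)/\lambda\le\frac16$.

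By the leave-one-out identity, the algorithm run without the $i$th example has residual $r_i/(1-h_i)$ on that example. Thus
$$(m+1)\,\mathbf E\,\mathcal E(f_{\gamma,\mathbf z})=\mathbf E\sum r_i^2(1-h_i)^{-2}.$$
We have $(1-h_i)^{-2}\le1+3h_i$ and $r_i^2\le\frac92+2(f-g)(x_i)^2$. The last sum is therefore at most
$$\sum r_i^2+\sum(f-g)(x_i)^2+14\sum h_i .$$
Expanding the quadratic functional around its minimizer $g$ shows that the first two sums add up to at most $\sum(y_i-f(x_i))^2+\lambda\|f\|_K^2$. Take expectations. $\square$

*Proof of Theorem A.* We may assume that the series in the statement converge. For an integer $\tau\ge2$ and $\tau^{-1/2}\le u<(\tau-1)^{-1/2}$, Lemma 1 gives $\#\{j\mid s_j>u\}\le3\tau\Lambda_\tau$. This interval has length at most $C\tau^{-3/2}$. Hence
$$S=\int_0^1\#\{j\mid s_j>u\}\,du\le C\sum_\tau\frac{\Lambda_\tau}{\sqrt\tau},$$
$$\Gamma(t)=\int_0^1\#\{j\mid s_j>u\}\frac{\sqrt t\,du}{1+\sqrt t\,u}\le C\sum_\tau\Lambda_\tau\min\{1,\sqrt{t/\tau}\}.$$

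Let $\mathcal F$ be an $\varepsilon$-net of $\mathcal H$. For every $\rho$ it contains an $f$ with $\mathcal E(f)\le\mathcal E(f_{\mathcal H})+3\varepsilon$. Take $K$ from Proposition 1 with $t=m+1$, and let $\gamma=1/m$. By (c), applied to the empirical measure of $\mathbf x$, the trace in Proposition 2 is at most $2\Gamma(m+1)$. Letting $\varepsilon\to0$, we obtain
$$\kappa_m^*\le\frac{30\,\Gamma(m+1)+6S^2}{m+1}. \tag{3}$$
The theorem follows. $\square$

**Corollary 1.** *Let $\ell>1$ and $\theta=1-\frac1{2\ell}$. Each of $\Lambda_m,\kappa_m,\kappa^*_m$ is $O(m^{-\theta})$ if and only if $s_j(\mathcal H)=O(j^{-\ell})$.*

*Proof.* Necessity follows from Lemma 1. For sufficiency use (3) and
$$\Gamma(t)\le\int_0^\infty\ln(1+C\sqrt t\,u^{-\ell})\,du\le Ct^{1-\theta}.\qquad\square$$

### 5. One kernel for all sample sizes

The kernel above depends on $m$. Removing this dependence costs at most a logarithm.

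**Theorem A\*.** *Suppose $\Lambda_m(\mathcal H)=O(m^{-\theta})$ with $\frac12<\theta<1$, and let $b=\theta/(1-\theta)$. There is a Mercer kernel $K$ whose unit ball contains $\mathcal H$ and such that*
$$\lambda_j(L_{K,\nu})\le Cj^{-b}\ln^2(2j)\qquad\text{for all }j\text{ and }\nu .$$
*With $\gamma=m^{-\theta}(\ln m)^{2-2\theta}$, one has $\mathbf E\,\mathcal E(f_{\gamma,\mathbf z})-\mathcal E(f_{\mathcal H})=O(\gamma)$ uniformly in $\rho$.*

*Remark 2.* Let $H$ be a Hilbert space and $B:H\to\mathcal C(X)$ a compact operator. By the Arzelà–Ascoli theorem, $x\mapsto B^*\delta_x$ is continuous. So $K(x,x')=\langle B^*\delta_x,B^*\delta_{x'}\rangle$ is a Mercer kernel, and $B$ maps the unit ball of $H$ onto that of $\mathcal H_K$.

*Proof of Theorem A\*.* Fix a finite $\mathcal F\subset\mathcal H$. For $i\ge1$, let $\|\ \|_i$ be the norm given by Proposition 1 with $t_i=2^{i/(1-\theta)}$. Since $\Gamma(t_i)\le C2^i$, we have $\|f\|_i^2\le C2^i$ on $\mathcal F$, and for each $\nu$ at most $C2^i$ eigenvalues exceed $1/t_i$. Set
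$$\|g\|_{\mathcal F}^2=c\sum_{i\geq1}i^{-2}2^{-i}\|g\|_i^2 .$$
For small $c$ this Hilbert norm is at most $1$ on $\mathcal F$, and $\|g\|_\infty\le C\|g\|_{\mathcal F}$. Since $2^i/t_i=2^{-bi}$, the min-max principle shows that every $j$-dimensional subspace of $\operatorname{span}\mathcal F$ contains a $g\ne0$ with
$$\|g\|_\nu^2\le Cj^{-b}\ln^2(2j)\,\|g\|_{\mathcal F}^2 .$$

Let $\mathcal F$ increase to $\mathcal H$ along an ultrafilter. The limit is an inner product on $\operatorname{span}\mathcal H$ with the same three properties. Let $H$ be the completion and $B:H\to\mathcal C(X)$ the bounded extension of the inclusion. As a map into $\mathcal L^2_\nu(X)$, it has singular values at most $Cj^{-b/2}\ln(2j)$.

If $B$ were not compact, there would be $\delta>0$, an orthonormal sequence $(g_i)$ and points $x_i$ with $Bg_i(x_i)\ge\delta$. The matrix $n^{-1/2}(Bg_i(x_l))_{i,l\le n}$ would have trace at least $\delta\sqrt n$. But taking for $\nu$ the empirical measure of $x_1,\dots,x_n$ bounds its trace norm by $C\sum_{j\le n}j^{-b/2}\ln(2j)$. This is $o(\sqrt n)$ because $b>1$. So $B$ is compact, and Remark 2 provides $K$.

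Finally, for large $m$ Proposition 2 applies, and its trace term is at most $C(\gamma^{-1}\ln^2m)^{1/b}=C\gamma m$. $\square$

## Chapter II: The Threshold

### 1. A lower bound for all kernels

Lower bounds for kernel methods usually concern the dimension or the norm of a representation [2], [10], [12], [16], or they use only that the output lies in the span of the sample [25]. Regularized least squares is subject to no bound on dimension or norm, since $\gamma$ may be as small as we please. We show that, in the presence of noise, its success forces such a bound.

Below, $\|W\|$ is the spectral norm of a matrix $W$.

**Proposition 3.** *Let $f_1,\dots,f_N\in\mathcal H$, let $p_1,\dots,p_N\in X$ be distinct, and let $W$ be an $N\times N$ matrix with $\sum_i|W_{ri}|\le1$ for every $r$. Suppose that*
$$h=\frac1N\sum_{r,i}W_{ri}f_r(p_i)\ge48m^3\|W\|>0 .$$
*Then for every Mercer kernel there is a $\rho$ with $f_\rho\in\{f_1,\dots,f_N\}$ such that*
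$$\mathbf E\inf_{\gamma>0}\|f_{\gamma,\mathbf z}-f_\rho\|_\rho^2\ge\frac{h^2}{64}.$$

Thus it does not help to choose $\gamma$ with knowledge of both $\mathbf z$ and $\rho$. Note that $h\le\frac12$. Also $h\le\frac12\sqrt N\|W\|$, so that $N\ge2m$.

**Lemma 2.** *There are distinct $t_1,\dots,t_{2m}$ in $\mathcal P=\{p_1,\dots,p_N\}$ and a number $d\ge0$ with the following properties.*

(a) *For $p\in\mathcal P$, $K_p=\sum c_i(p)K_{t_i}+k_p$ with $|c_i(p)|\le1$ and $\|k_p\|_K\le d$.*

(b) *For every subspace $V\subset\mathcal H_K$ of dimension at most $m$, at least $m$ of the $K_{t_i}$ are at distance at least $d/(m+1)$ from $V$.*

*Proof.* Assume first that the $K_p$ span at least $2m$ dimensions. Choose the $t_i$ to maximize the volume spanned by the $K_{t_i}$. Let $d_i$ be the distance from $K_{t_i}$ to the span of the others, and $d=\min d_i$. Decompose $K_p$ with $k_p$ orthogonal to all the $K_{t_i}$. Replacing $t_i$ by $p$ does not increase the volume, so $c_i(p)^2d_i^2+\|k_p\|_K^2\le d_i^2$. This proves (a).

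If (b) fails, then $m+1$ of the vectors are at distance less than $d/(m+1)$ from $V$. Some non-trivial combination $\sum a_iK_{t_i}$ of them is orthogonal to $V$, and so has norm less than $d\max|a_i|$. This contradicts the definition of $d$.

If the span has smaller dimension, choose a basis of maximal volume, add arbitrary points, and take $d=0$. $\square$

*Proof of Proposition 3.* Let $\nu_0$ be uniform on the $t_i$. For $1\le r\le N$, let $\nu_r$ be a probability measure on $\mathcal P$ with $\nu_r(p_i)\ge|W_{ri}|$. Let $\rho_r$ have marginal $\frac12(\nu_0+\nu_r)$ and outputs $\pm1$ with mean $f_r$. Put $R=4m(m+1)$. Call $g\in\mathcal H_K$ *tame* if $d\|g\|_K\le R$ and $|g(t_i)|\le R$ for all $i$.

We claim that, for some $r$, all tame $g$ satisfy $\|g-f_r\|_{\rho_r}>h/4$. Otherwise choose, for each $r$, a tame $g_r$ within distance $h/4$ of $f_r$. Then
$$\frac1N\sum_{r,i}W_{ri}g_r(p_i)\ge h-\frac{\sqrt2\,h}4>\frac h2 .$$
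By Lemma 2(a), $g_r(p)$ is the inner product in $\mathbb R^{2m}\oplus\mathcal H_K$ of $((g_r(t_i))_i,\ d g_r)$ and $((c_i(p))_i,\ k_p/d)$, with the convention $0/0=0$. These vectors have norms at most $R\sqrt{2m+1}$ and $\sqrt{2m+1}$. So the left-hand side is at most $(2m+1)R\|W\|\le24m^3\|W\|\le h/2$. This contradiction proves the claim. Fix such an $r$ and let $\rho=\rho_r$.

Call an index $l\le m$ *isolated* if $x_l$ is one of the $t_i$ and $K_{x_l}$ is at distance at least $d/(m+1)$ from the span of the other sample vectors. Let $\iota$ be the number of isolated indices. Each $t_i$ has mass at least $1/(4m)$. Conditioning on the other inputs and using Lemma 2(b), we get $\mathbf E\iota\ge m/4$.

Now let $\gamma>0$ and $g=f_{\gamma,\mathbf z}$. If $g$ is tame, then $\|g-f_r\|^2_\rho\ge h^2/16$. If some $|g(t_i)|>R$, then $\|g-f_r\|_\rho^2\ge(R-\frac12)^2/(4m)\ge1$.

In the remaining case $d\|g\|_K>R$. Comparison with the zero function gives $\|g\|_K\le\gamma^{-1/2}$, so $\sqrt\gamma<d/R$. For an isolated $l$, the coefficient in (1) satisfies $|a_l|\,d/(m+1)\le\|g\|_K$. Therefore
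$$|y_l-g(x_l)|=\gamma m|a_l|\le m(m+1)\sqrt\gamma/d<\tfrac14,$$
and $|g(x_l)-f_r(x_l)|\ge\frac14$. Since $d>0$, isolated indices carry distinct points. Hence $\|g-f_r\|_\rho^2\ge\iota/(64m)$.

In all three cases $\|g-f_r\|^2_\rho\ge h^2\iota/(16m)$, a bound independent of $\gamma$. Take expectations. $\square$

### 2. Monotone functions

We return to Case 3, and show that the condition $\theta>\frac12$ in Theorem A cannot be relaxed.

**Theorem B.** *Let $0<\varepsilon_m\le\frac12$ be any sequence tending to zero. There is a convex hypothesis space of non-decreasing functions on $[0,1]$ such that, for all $m$,*
$$\Lambda_m\le Cm^{-1/2}\qquad\text{and}\qquad\kappa_m\ge\varepsilon_m^2/256 .$$

*Proof.* The first bound holds for any hypothesis space of non-decreasing functions. Given $\nu$ and $k$, partition $[0,1]$ into at most $2k+1$ sets, each a point or an interval of measure at most $1/k$. Let $(\psi_j)$ be an orthonormal basis of the corresponding step functions. The linear algorithm $\frac1m\sum_{i,j}y_i\psi_j(x_i)\psi_j$ has variance at most $(2k+1)/m$. Its squared bias is at most $1/k$, since the oscillations of $f_\rho$ on the pieces add up to at most $1$. Take $k=\lceil\sqrt m\rceil$.

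For the second bound fix $m$. Let $p_i=i/N$, and let $f_r$ be continuous and non-decreasing, with $\|f_r\|_\infty\le\varepsilon_m$ and $f_r(p_i)=\varepsilon_m\operatorname{sign}(i-r)$. With $L=\sum_{l<N}1/l$, put
$$W_{ri}=\frac1{2L(i-r)}\quad(i\ne r),\qquad W_{rr}=0 .$$
The absolute row sums lie in $[\frac12,1]$, so $h\ge\varepsilon_m/2$. Hilbert's inequality gives $\|W\|\le\pi/(2L)$. Thus Proposition 3 applies when $N$ is large.

The union over $m$ of these finite families, together with $0$, is compact. Let $\mathcal H$ be its closed convex hull. $\square$

### 3. The general setting

For a set $P$ in a normed space, let $\mathcal N(P,\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ covering $P$. The *entropy numbers* are $e_k(P)=\inf\{\varepsilon\mid\mathcal N(P,\varepsilon)\le2^{k-1}\}$. Those of an operator are the entropy numbers of the image of the unit ball.

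We say that $\mathcal H$ has *exponent* $\ell$ if it is convex and symmetric and $e_k(\mathcal H)\le\frac12k^{-\ell}$ in $\mathcal C(X)$ for all $k$. Up to scaling, this is the general setting of [6] (Chapter I, Remarks 5 and 11).

**Theorem C.** *Let $X$ be an infinite compact metric space.*

(a) *If $\ell>1$, every $\mathcal H$ of exponent $\ell$ satisfies $\kappa_m^*\le Cm^{-1+1/(2\ell)}$. Some $\mathcal H$ of exponent $\ell$ satisfies $\Lambda_m\ge cm^{-1+1/(2\ell)}$ for all large $m$.*

(b) *If $0<\ell<1$, every $\mathcal H$ of exponent $\ell$ satisfies $\kappa_m\le C(\ln m)^{-2\ell}$ for $m\geq2$. Some $\mathcal H$ of exponent $\ell$ satisfies $\kappa_m\ge c(\ln m)^{-2\ell}$ for all large $m$.*

*The constants depend only on $\ell$.*

*Remark 3.* For the empirical minimizer over $\mathcal H$, Theorem C\* of [6] gives the rate $m^{-\ell/(\ell+1)}$. The rate in (a), obtained by solving (1), is better. Chaining improves the rate of the empirical minimizer to $m^{-2\ell/(2\ell+1)}$ when $\ell>\frac12$ (cf. [21]). Neither of these two bounds has a singularity at $\ell=1$.

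For the examples we fix continuous functions $b_i:X\to[0,1]$, $i\geq1$, with disjoint supports, and points $p_i$ with $b_i(p_i)=1$.

*Proof of Theorem C(a).* By convexity and symmetry, $\mathcal H$ contains $\{\sum\pi_fa_ff\mid\sum\pi_fa_f^2\le1\}$. In $\mathcal L^2_\nu(X)$ this is an ellipsoid with semi-axes $s_j(\pi,\nu)$. Comparing $j$-dimensional volumes gives $s_j(\mathcal H)\le2e_j(\mathcal H)\le j^{-\ell}$. The upper bound follows from (3), as in Corollary 1.

For the lower bound let $\mathcal H=\{\sum a_ib_i\mid\sum i^{\ell-1}|a_i|\le c_0\}$. Round each $a_i$ toward zero to a multiple of $\varepsilon$. Then $\mathcal N(\mathcal H,\varepsilon)$ is at most the number of integer sequences with $\sum i^{\ell-1}|n_i|\le c_0/\varepsilon$. For any $\tau>0$, this number is at most
$$e^{\tau c_0/\varepsilon}\prod_i\coth(\tau i^{\ell-1}/2)\le\exp\big(\tau c_0/\varepsilon+C\tau^{-1/(\ell-1)}\big).$$
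Optimizing $\tau$ gives $\ln\mathcal N(\mathcal H,\varepsilon)\le C(c_0/\varepsilon)^{1/\ell}$. So $\mathcal H$ has exponent $\ell$ when $c_0$ is small.

Take $\pi$ uniform on the functions $c_0N^{1-\ell}b_i$, $i\le N$, and $\nu$ uniform on $p_1,\dots,p_N$. This gives $s_N\ge c_0N^{-\ell}$. Now apply Lemma 1. $\square$

### 4. Graphs of large girth

Part (b) needs a family which has small entropy and yet satisfies the hypothesis of Proposition 3. The idea of looking among sparse matrices comes from Sherstov's separation of product and non-product distributions in communication complexity [23].

We identify an $N\times N$ matrix $A$ of zeros and ones, $N\ge2$, with a bipartite graph on its rows and columns.

**Lemma 3.** *Suppose the graph has girth greater than $2g$, where $g\ge3$ is an integer, and let $\beta>g/(g-2)$. Let $P\subset\ell_\infty^N$ be the absolutely convex hull of the rows. Then, for $0<\varepsilon<1$,*
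$$\ln\mathcal N(P,\varepsilon)\le C_{\beta,g}\,\varepsilon^{-\beta}\ln N.$$

*Proof.* A graph of this girth with minimum degree $\delta\geq1$ has at least $(\delta-1)^g$ vertices. By repeatedly removing a vertex of least degree, we can therefore orient any subgraph on $v$ vertices so that all out-degrees are at most $v^{1/g}+1$.

Let $I$ be a set of $n$ columns. Since there are no 4-cycles, at most $\binom n2$ rows have two or more neighbours in $I$. Orient the subgraph on these rows and $I$, which has at most $n^2$ vertices, with out-degrees at most $\Delta=2n^{2/g}$. Orient the remaining edges at $I$ toward $I$. Suppose $\|a\|_1\le1$ and $\|a\|_\infty\le1/n$. Counting each edge at its tail,
$$\sum_{i\in I}|(A^{\mathrm T}a)_i|\le\Delta\|a\|_1+\Delta n\|a\|_\infty\le2\Delta .$$
So fewer than $n$ coordinates of $A^{\mathrm T}a$ exceed $4n^{2/g-1}$ in absolute value.

Now split an arbitrary $a$ with $\|a\|_1\le1$ into its $n$ largest coordinates $a'$ and the rest. We find that $A^{\mathrm T}a$ is within $4n^{2/g-1}$ of $A^{\mathrm T}a'+z$, where $a'$ and $z$ each have at most $n$ non-zero entries, all in $[-1,1]$. Rounding these entries to multiples of $n^{-2}$ gives
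$$\ln\mathcal N(P,6n^{2/g-1})\le2n\ln(3Nn^2).$$
Take $n=\lceil(6/\varepsilon)^{g/(g-2)}\rceil$. $\square$

We use the graphs of Lubotzky, Phillips and Sarnak [17]. For primes $p,q\equiv1\pmod4$ with $q>p^2$, there is a connected $(p+1)$-regular graph on at most $q^3$ vertices, of girth at least $2\log_pq$, whose eigenvalues other than $\pm(p+1)$ have modulus at most $2\sqrt p$. If it is not bipartite, we replace it by its bipartite double cover.

*Proof of Theorem C(b).* For the upper bound, choose $N\le\sqrt m$ functions $f_i\in\mathcal H$ forming a $C(\ln m)^{-\ell}$-net. Put $K(x,x')=\sum f_i(x)f_i(x')$ and $\gamma m=2N$. Then $\|f_i\|_K\le1$, $K(x,x)\le N/4$, and $K$ has rank at most $N$. Proposition 2 gives $\kappa_m\le C(\ln m)^{-2\ell}+16N/m$.

For the lower bound fix $g\geq3$ and $\beta$ with $g/(g-2)<\beta<1/\ell$. For each large $j$, choose primes congruent to $1$ modulo $4$ with $2^{2^j}\le p\le2\cdot2^{2^j}$ and $p^{g+1}\le q\le2p^{g+1}$. We obtain an $N_j\times N_j$ matrix $A_j$ of girth greater than $2g$, with $\ln N_j\le C2^j$. Its row and column sums are $D_j=p+1$, and its second singular value is at most $2\sqrt{D_j}$.

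Index the columns of the different $A_j$ by disjoint sets of integers. Let $\mathcal H$ be the closed absolutely convex hull of the functions
$$f_{j,r}=c_02^{-j\ell}\sum_i(A_j)_{ri}\,b_i .$$
Cover each block separately. A block with $c_02^{-j\ell}\le\varepsilon$ needs only one ball. By Lemma 3, and because $\beta\ell<1$,
$$\ln\mathcal N(\mathcal H,\varepsilon)\le C\sum_{2^{j\ell}<c_0/\varepsilon}2^j\Big(\frac{c_02^{-j\ell}}\varepsilon\Big)^\beta\le C\Big(\frac{c_0}\varepsilon\Big)^{1/\ell}.$$
So $\mathcal H$ has exponent $\ell$ when $c_0$ is small.

On the $j$th block take $W_{ri}=\frac12((A_j)_{ri}/D_j-1/N_j)$. Then $\|W\|\le D_j^{-1/2}$. The girth forces $N_j\ge2D_j$, so
$$h=\tfrac12c_02^{-j\ell}(1-D_j/N_j)\ge\tfrac14c_02^{-j\ell}.$$
Since $D_j\ge2^{2^j}$, the condition $h\ge48m^3\|W\|$ holds for some $j$ with $2^j\le C\ln m$. Proposition 3 finishes the proof. $\square$

*Remark 4.* In a Hilbert space, the $k$th Kolmogorov width of a convex symmetric set is at most $C\sqrt k\,e_k$ (see [15]). The projection algorithm in the proof of Theorem B then gives $\Lambda_m=O(m^{-1+1/(2\ell)})$ for every $\ell>\frac12$. So for $\frac12<\ell<1$ linear algorithms keep a polynomial rate. The loss in (b) comes from fixing the kernel without knowing the inputs.

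## Chapter III: Entropy Numbers and Hilbert Space

### 1. Factorization without loss

Theorem A\* places $\mathcal H$ in a Hilbert ball with small eigenvalues. The estimates of [6], however, use covering numbers in the uniform norm. We now show that above the same threshold these too can be carried through a Hilbert space. The result holds for all real Banach spaces.

**Theorem D.** *Let $\alpha,\beta>\frac12$ and $\ell=\alpha+\beta$. Let $T:\mathbb E\to\mathbb F$ be a linear operator with $e_k(T)\le k^{-\ell}$ for all $k$. There are a Hilbert space $H$ and operators $T_1:\mathbb E\to H$, $T_2:H\to\mathbb F$ such that $T=T_2T_1$ and*
$$e_k(T_1)\le Ck^{-\alpha},\qquad e_k(T_2)\le Ck^{-\beta},$$
*where $C$ depends only on $\alpha$ and $\beta$.*

Since $e_{2k-1}(T_2T_1)\le e_k(T_2)e_k(T_1)$, such a factorization characterizes the decay $O(k^{-\ell})$. Remark 2 gives the following consequence.

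**Corollary 2.** *Let $\mathbb E\hookrightarrow\mathcal C(X)$ have entropy numbers $O(k^{-\ell})$, and let $\frac12<\beta<\ell-\frac12$. There is a Mercer kernel with $\mathbb E\hookrightarrow\mathcal H_K\hookrightarrow\mathcal C(X)$, the two embeddings having entropy numbers $O(k^{\beta-\ell})$ and $O(k^{-\beta})$.* $\square$

*Remark 5.* (i) For the identity of a finite dimensional space, Theorem D is the covering estimate in Pisier's regular form of Milman's ellipsoid ([19], Chapter 7). Schölpple and Steinwart [22] study which function spaces embed in a reproducing kernel Hilbert space, using type, cotype and summing norms.

(ii) Up to endpoints, the conditions on $\ell$ and the upper limit on $\beta$ are sharp. By Proposition 2, a hypothesis space inside a ball of some $\mathcal H_K$ has $\kappa_m=O(m^{-1/2})$. So for $\ell<1$ the example of Theorem C(b) lies in no such ball. An exponent $\beta>\ell-\frac12$ in Corollary 2 would give $\lambda_j(L_{K,\nu})=O(j^{-2\beta})$, hence $\kappa_m=O(m^{-2\beta/(2\beta+1)})$, contradicting Theorem C(a).

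For the proof, put $a=1/(\alpha+\frac12)$ and $b=1/(\beta+\frac12)$. Then $a,b<1$ and $1/a+1/b=\ell+1$.

### 2. A Gaussian measure of size

Let $P\subset\mathbb R^N$ be a symmetric convex body and $g$ a standard Gaussian vector. Define
$$\Phi(P)=\mathbf E\max_{u\in P}\big(\langle u,g\rangle-\tfrac12|u|^2\big),\qquad[P]_a=\sup_{s>0}\frac{\Phi(sP)^{1/a}}s .$$
The maximum is attained at the point of $P$ nearest to $g$. This is the functional governing least squares over $P$ (cf. [5]).

We have $\Phi(sP)\le\min\{s\,w(P),N/2\}$, where $w(P)=\mathbf E\max_{u\in P}\langle u,g\rangle$. So the supremum is attained, on a compact subset of $(0,\infty)$. The quantity $[P]_a$ is monotone and homogeneous of degree one in $P$. Comparison with a segment gives
$$\max_{u\in P}|u|\le C[P]_a. \tag{4}$$

**Lemma 4.** *If $[P]_a\le1$, then $\ln\mathcal N(P,r)\le Cr^{-1/\alpha}$ in the Euclidean norm, for all $r>0$.*

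*Proof.* Let $P_r=\{u\in P\mid|u|\le r\}$. Then $s\,w(P_r)-\frac12s^2r^2\le s^a$ for all $s$. Choosing $s$ with $s^2r^2=s^a$ gives $w(P_r)\le\frac32r^{1-1/(2\alpha)}$.

The part of $P$ within distance $r$ of a point $u\in P$ lies in $u+2P_r$. Sudakov's inequality states that a $\delta$-separated set of $n$ points has $w\geq c\delta\sqrt{\ln n}$. So this part is covered by $\exp(Cr^{-1/\alpha})$ balls of radius $r/2$ centered in $P$. Iterate over dyadic radii and sum the geometric series. $\square$

Call a pair $(P,Q)$ of symmetric convex bodies *$\eta$-small* if, for every $k\ge1$, $P$ is covered by $2^k$ closed sets, on each of which
$$|\langle u-u',v\rangle|\le\eta k^{-\ell}\qquad\text{for all }v\in Q .$$
This property is preserved on passing to $(GP,G^{-\mathrm T}Q)$. The finite dimensional form of Theorem D is the following.

**Proposition 4.** *If $(P,Q)$ is $\eta$-small, there is $G\in GL(N)$ with $[GP]_a\,[G^{-\mathrm T}Q]_b\le C\eta$.*

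### 3. A volume estimate

The next lemma is the only place where the entropy hypothesis is used. The extraction of a linear part by means of a signed measure is taken from the proof of Pisier's $K$-convexity inequality (see [3], [19]).

**Lemma 5.** *Let $(P,Q)$ be $\eta$-small. Let $\varphi:\mathbb R^N\to sP$ and $\psi:\mathbb R^N\to tQ$ be odd and 1-Lipschitz. Put $A=\mathbf E\varphi(g)g^{\mathrm T}$ and $B=\mathbf E\psi(g)g^{\mathrm T}$. For $0<\vartheta<1$, the singular values of $A^{\mathrm T}B$ satisfy*
$$\sigma_k\le C_\vartheta\big(st\eta\,k^{-\ell-1}\big)^{\vartheta}.$$

*Proof.* By Gaussian integration by parts, $A$ and $B$ are the mean derivatives of $\varphi$ and $\psi$. So $\|A\|,\|B\|\le1$. Assume $\sigma_k>0$. Choose isometries $U,V:\mathbb R^k\to\mathbb R^N$ with $U^{\mathrm T}A^{\mathrm T}BV=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$.

Let $\bar\varphi(\xi)=\mathbf E(\varphi(g)\mid U^{\mathrm T}g=\xi)$. This map is odd and 1-Lipschitz, with values in $sP$. Hence $\mathbf E|\bar\varphi|^2\le k$ for the Gaussian measure on $\mathbb R^k$. Its Hermite component of degree one is $AU\xi$.

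Let $D\ge1$ be an integer and $\varepsilon=D2^{-D}$. Bernstein's inequality gives $|p'(0)|\le2D\max_{[-1/2,1/2]}|p|$ for polynomials of degree at most $D$. By the Hahn–Banach theorem, there is a signed measure $\mu$ on $[-\frac12,\frac12]$, of total variation at most $2D$, with $\int\tau^nd\mu=\delta_{n1}$ for $n\le D$. For $n>D$ we have $|\int\tau^nd\mu|\le\varepsilon$. With $\xi'$ standard Gaussian, define
$$\tilde\varphi(\xi)=\int\mathbf E\,\bar\varphi\big(\tau\xi+\sqrt{1-\tau^2}\,\xi'\big)\,d\mu(\tau).$$
This map is odd and continuous, with values in $2DsP$. The inner expectation multiplies the Hermite component of degree $n$ by $\tau^n$. So $\mathbf E|\tilde\varphi(\xi)-AU\xi|^2\le\varepsilon^2k$.

By Markov's inequality, the compact symmetric set
$$\Omega=\{\xi\mid|\xi|\le2\sqrt k,\ |\tilde\varphi(\xi)-AU\xi|\le2\varepsilon\sqrt k\}$$
has Gaussian measure at least $\frac12$. Its volume is therefore at least $\frac12(2\pi)^{k/2}\ge1$. Construct $\tilde\psi$ and $\Omega'$ in the same way from $\psi$ and $V$. For $\xi\in\Omega$ and $\zeta\in\Omega'$,
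$$|\langle\tilde\varphi(\xi),\tilde\psi(\zeta)\rangle-\langle\Sigma\xi,\zeta\rangle|\le12\varepsilon k .$$

Pull back the covering of $P$ by the map $\tilde\varphi/(2Ds)$. Some piece $\Omega_0\subset\Omega$ has volume at least $2^{-k}$. For $\xi,\xi_0\in\Omega_0$ and $\zeta\in\Omega'$,
$$|\langle\Sigma(\xi-\xi_0),\zeta\rangle|\le h:=4D^2st\eta k^{-\ell}+24\varepsilon k .$$
Thus $\Sigma(\Omega_0-\xi_0)$ lies in $h$ times the polar of $\operatorname{conv}\Omega'$. By Santaló's inequality [19], the volumes of a symmetric convex body in $\mathbb R^k$ and of its polar have product at most $(2\pi e/k)^k$. Hence $\sigma_k^k2^{-k}\le(2\pi eh/k)^k$, which gives
$$\sigma_k\le140D^2st\eta k^{-\ell-1}+840\varepsilon .$$
Choose $D\le C\ln(2/\sigma_k)$ such that $840\varepsilon\le\sigma_k/2$. Then $\sigma_k/\ln^2(2/\sigma_k)\le Cst\eta k^{-\ell-1}$. Since $\sigma_k\le1$, the lemma follows. $\square$

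### 4. The optimal position

We write $\|\ \|_1$ for the trace norm.

**Lemma 6.** *Let $A=\sum A_i$ and $B=\sum B_j$ be finite sums of positive semidefinite matrices. If $M$ is symmetric, $M\le A$ and $M\le B$, then*
$$\operatorname{tr}M\le\sum_{i,j}\|A_i^{1/2}B_j^{1/2}\|_1.$$

*Proof.* Use $M\le B$ on the positive spectral subspace of $A-B$, and $M\le A$ on its complement. This gives $2\operatorname{tr}M\le\operatorname{tr}A+\operatorname{tr}B-\|A-B\|_1$. The Powers–Størmer inequality [20], $\operatorname{tr}(A^{1/2}-B^{1/2})^2\le\|A-B\|_1$, then yields $\operatorname{tr}M\le\|A^{1/2}B^{1/2}\|_1$.

Let $U$ and $V$ be the block rows $(A_i^{1/2})_i$ and $(B_j^{1/2})_j$. Since $UU^{\mathrm T}=A$ and $VV^{\mathrm T}=B$, we have $\|A^{1/2}B^{1/2}\|_1=\|U^{\mathrm T}V\|_1$. This is at most the sum of the trace norms of the blocks. $\square$

*Proof of Proposition 4.* The product $[GP]_a[G^{-\mathrm T}Q]_b$ is continuous in $G$ and invariant under scaling of $G$. By (4), it tends to infinity with $\|G\|\|G^{-1}\|$. So it has a minimum, which we may assume occurs at $G=\mathrm{Id}$. Rescaling $P$, $Q$ and $\eta$, we may also assume $[P]_a=[Q]_b=1$. We must show that $\eta\ge c$.

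Let $\Pi_s$ be the nearest point map onto $sP$. It is odd, 1-Lipschitz, and the gradient of a convex function. Thus $A(s)=\mathbf E\Pi_s(g)g^{\mathrm T}$ is symmetric, and $0\le A(s)\le\mathrm{Id}$. Put $R(s)=\mathbf E\Pi_s(g)\Pi_s(g)^{\mathrm T}$. The maximizer in the definition of $\Phi$ is unique. By Danskin's theorem and dominated convergence, $G\mapsto\Phi(GP)$ is therefore continuously differentiable, and for symmetric $Z$,
$$\frac d{d\varepsilon}\Big|_{\varepsilon=0}\Phi(e^{\varepsilon Z}sP)=\operatorname{tr}Z\big(A(s)-R(s)\big).$$

Let $I=\{s>0\mid\Phi(sP)=s^a\}$. For $s\in I$ set
$$M(s)=\frac{A(s)-R(s)}{as^a}.$$
Since $s$ maximizes $\Phi(sP)^{1/a}/s$, we have $\operatorname{tr}M(s)=1$. Together with $s^a=\operatorname{tr}A(s)-\frac12\operatorname{tr}R(s)$, this gives $\operatorname{tr}A(s)=(2-a)s^a$. Define $I'$, and $M'(t)$ for $t\in I'$, in the same way from $Q$ and $b$.

Differentiating $\ln[e^{\varepsilon Z}P]_a+\ln[e^{-\varepsilon Z}Q]_b$ at its minimum, we find
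$$\max_{s\in I}\operatorname{tr}ZM(s)\ge\min_{t\in I'}\operatorname{tr}ZM'(t)\qquad\text{for all symmetric }Z.$$
So the compact convex hulls of the two families cannot be strictly separated. Some matrix $M$, of trace $1$, is thus a finite convex combination of the $M(s)$ and also of the $M'(t)$.

Group the terms of the first combination according to the $i\in\mathbb Z$ for which $2^{i-1}<s^a\le2^i$. Let $p_i$ be the weight of a group and $\varphi_i$ the weighted average of its maps $\Pi_s$. Then $\varphi_i$ is odd and 1-Lipschitz, with values in $2^{i/a}P$. The matrices $A_i=\mathbf E\varphi_i(g)g^{\mathrm T}$ satisfy
$$0\le A_i\le \mathrm{Id},\qquad\operatorname{tr}A_i\le2^{i+1},\qquad M\le C\sum p_i2^{-i}A_i .$$
Define $q_j$, $\psi_j$ and $B_j$ likewise from the second combination. Lemma 6 gives
$$1\le C\sum_{i,j}\sqrt{p_iq_j}\;2^{-(i+j)/2}\,\|A_i^{1/2}B_j^{1/2}\|_1. \tag{5}$$

We estimate one term. Suppose $i\le j$, the other case being symmetric. Put $n=2^j$ and $r=2^{i-j}$. Fix $\vartheta$ with $\max\{a,b\}<\vartheta<1$, and let $\chi=\vartheta(\ell+1)/2$. Then $\chi>1$. The singular values $\sigma_k$ of $A_iB_j$ are at most $\operatorname{tr}A_i/k$. They also obey Lemma 5, with $st=r^{1/a}n^{\ell+1}$. Hence
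$$\sigma_k^{1/2}\le C\sqrt r\,\min\{(n/k)^{1/2},\ \omega(n/k)^\chi\},\qquad\omega^2=\eta^\vartheta r^{\vartheta/a-1}.$$

The singular values of $A_i^{1/2}B_j^{1/2}$ are the square roots of the eigenvalues of $A_iB_j$. By Weyl's inequality between eigenvalues and singular values,
$$\|A_i^{1/2}B_j^{1/2}\|_1\le\sum_k\sigma_k^{1/2}\le C\sqrt r\,n\int_0^\infty\min\{x^{-1/2},\omega x^{-\chi}\}\,dx\le C\sqrt r\,n\,\omega^{1/(2\chi-1)}.$$
Now $\sqrt r\,n=2^{(i+j)/2}$, and $\vartheta/a>1$. So there are $c_1,c_2>0$, depending only on $\alpha$ and $\beta$, for which (5) becomes
$$1\le C\eta^{c_1}\sum_{i,j}\sqrt{p_iq_j}\;2^{-c_2|i-j|}\le C\eta^{c_1}.$$
The last step is the Cauchy–Schwarz inequality along each diagonal. Thus $\eta\ge c$. $\square$

*Proof of Theorem D.* Take finite subsets of the unit balls of $\mathbb E$ and $\mathbb F^*$. On them write $y(Tx)=\langle u_x,v_y\rangle$, with both families spanning $\mathbb R^N$. (If the matrix vanishes, take all vectors to be zero.) The absolutely convex hulls of the two families form a $3$-small pair. By Proposition 4, (4) and Lemma 4, we can choose the vectors to have norm at most $C$, and so that $r$-separated subsets of the two families have at most $\exp(Cr^{-1/\alpha})$ and $\exp(Cr^{-1/\beta})$ points respectively.

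Let the finite sets increase along an ultrafilter, and take the limits of all inner products. We obtain vectors $u_x,v_y$ in a Hilbert space, indexed by the full unit balls, with $y(Tx)=\langle u_x,v_y\rangle$. The bounds persist, since each involves only finitely many vectors at a time.

Let $T_1x$ be the projection of $u_x$ onto the closed span of the $v_y$. It is the only vector of that span with $\langle T_1x,v_y\rangle=y(Tx)$ for all $y$. So $T_1$ extends linearly to $\mathbb E$, and $e_k(T_1)\le Ck^{-\alpha}$.

Let $H$ be the closure of $T_1(\mathbb E)$. Since $\|Tx\|\le C|T_1x|$, the rule $T_2T_1x=Tx$ defines a bounded operator $T_2:H\to\mathbb F$. The vector $T_2^*y$ is the projection of $v_y$ onto $H$, so $e_k(T_2^*)\le Ck^{-\beta}$. By a theorem of Artstein, Milman and Szarek [1], there are absolute constants $n_0$ and $C$ such that $e_{n_0k}(U)\le Ce_k(U^*)$ for every operator $U$ defined on a Hilbert space. Hence $e_k(T_2)\le Ck^{-\beta}$. $\square$

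### 5. Final remarks

*Remark 6.* Once the kernel is known, learning consists of solving (1). We have proved that the kernel exists, and make no claim about the cost of computing it from a description of $\mathcal H$.

*Remark 7.* Theorems A and B settle the comparison with linear algorithms at the critical rate $\theta=\frac12$. Theorem C leaves open the critical entropy exponent $\ell=1$.
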